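# The Price of Implicit Threshold Ordering in Exact Passive-Aggressive Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact passive-aggressive ranking algorithms PA, PA-I and PA-II of Manwani and Chandra keep their thresholds ordered without ordering constraints. We determine how far their mistake bounds can be improved by changing the quadratic metric of the update. Let $K$ be the number of ranks and $L$ the ratio of radius to margin. Among metrics that preserve the order, the best worst-case number of mistakes is $(1+o(1))(1+\sqrt{K-1})^2L^2$. Among all metrics it is $(1+o(1))(1+\gamma_{K-1})^2L^2$, for an explicit $\gamma_n=\frac2\pi\ln n+O(1)$. Both statements hold as $L\to\infty$, uniformly in $K$ and in every dimension at least three. Implicit ordering therefore costs a factor of order $K/\log^2K$. For non-separable data, we reduce the coefficient of the comparator's loss in the PA bound from order $K^4$ to order $K$. With exact labels, the new coefficient is exactly optimal.

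**Index Terms:** Ranking, online learning, passive-aggressive, interval labels, order preservation, lower bounds.

## I. Introduction

In ordinal regression, a learner assigns one of $K$ ordered labels to each instance. A common model compares a linear score with $K-1$ thresholds, which should increase with their index. This order can be imposed through explicit constraints, or it can follow implicitly from the objective [6].

Online work has favoured the implicit route. PRank [2] preserves the order on exact labels, and PRIL [3] does so on the interval labels of [5]. Manwani and Chandra [1] adapt the passive-aggressive method [4] to interval labels and prove order preservation for three variants. DFORD [8] obtains it in expectation under directional feedback.

The mistake bounds for the additive algorithms in [1], [2], [3] contain the squared Euclidean norm of the target's thresholds. At a fixed geometric margin, this quantity can grow linearly in $K$. CuSum Rank [9] removes an explicit factor $K-1$ from the PRank bound, but measures the margin in a larger parameter space. Another remedy is to change the norm in which the thresholds move, as the coding matrices of Li and Lin [7] allow. We ask how much this can gain, and whether the gain is compatible with implicit ordering. Comparing upper bounds does not answer this question, so we prove lower bounds on actual runs of the algorithms.

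Our contributions are the following.

- **(a)** A metric can preserve the order only if its inverse has equal off-diagonal entries (Theorem 1).
- **(b)** The general-case PA bound of [1] multiplies the comparator's loss by $16D^2(K-c-1)^2$, with $c$ and $D$ as in Section V. We replace this by $(D+1)^2/D$, which is optimal for exact labels (Theorem 2).
- **(c)** For every metric and every target satisfying a spacing condition, all three variants can be made to attain the radius-margin mistake bound, with constant tending to one and up to unit changes in the target's thresholds (Theorem 3).
- **(d)** We find asymptotically optimal metrics with and without order preservation (Theorem 4). With exact labels, the separation extends to the absolute error (Corollary 1).

Two ingredients have close precedents. The number $\gamma_n$ is a Schur multiplier norm computed by Mathias [11], and Forster et al. [10] showed that $1/\gamma_n$ is the best margin for embedding half-intervals. Lemma 2 restates the factorization behind their results. Herbster, Lever and Pontil [12] obtained polylogarithmic mistake bounds on a path by changing the quadratic form.

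Section II fixes the setting and Section III describes the algorithms. Sections IV and V treat order preservation and mistake bounds. Section VI compares the constants and Section VII concludes. The main construction is in the Appendix.

## II. Ranking With Interval (Exact) Labels

Put $n=K-1\ge1$. Throughout, instances satisfy $x\in\mathbb R^d$ and $\|x\|\le R$, where $d\ge3$ and $R>0$. A label is an interval $[y_l,y_r]\subseteq\{1,\dots,K\}$. It is *exact* if $y_l=y_r$.

Parameters $v=(w,\theta)\in\mathbb R^d\times\mathbb R^n$ predict
$$\hat y=\min\{i: w\cdot x<\theta_i\},\qquad \theta_K=\infty .$$
This rule is defined even if $\theta$ is not ordered. The *error* is the distance from $\hat y$ to the label interval, and a *mistake* is a trial with nonzero error. For ordered thresholds, the error is the MAE loss of [1].

An example constrains the indices $i<y_l$, with sign $\tau_i=1$, and the indices $y_r\le i\le n$, with sign $\tau_i=-1$. For these indices, define the margin and loss by
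$$m_i(v)=\tau_i(w\cdot x-\theta_i),\qquad l_i(v)=[1-m_i(v)]_+ .$$
Every mistake has some $l_i\ge1$: take $i=\hat y$ if $\hat y<y_l$, and $i=y_r$ if $\hat y>y_r$.

A classifier $v^*=(u,b)$ with ordered $b$ is *ideal* for a sequence if all its losses vanish. The sequence is *$L$-separable* if it has an ideal classifier with $R\|u\|\le L$.

## III. Exact Passive-Aggressive Algorithms With a Threshold Metric

### A. Updates

For a positive definite $n\times n$ matrix $G$, let
$$\|v\|_G^2=\|w\|^2+\theta^\top G^{-1}\theta,\qquad g=\max_iG_{ii},\qquad S=R^2+g .$$
Up to scale, these are all the quadratic norms invariant under orthogonal transformations of the instance space.

The algorithms start at zero and replace $v$ by $v'$ as follows.

- PA minimizes $\frac12\|v'-v\|_G^2$ subject to $l_i(v')=0$ for all $i$.
- PA-I minimizes $\frac12\|v'-v\|_G^2+C\sum_il_i(v')$.
- PA-II minimizes $\frac12\|v'-v\|_G^2+C\sum_il_i(v')^2$.

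Here $C>0$ is arbitrary. The choice $G=I$ gives the optimization problems of [1].

Let $a_i=\tau_i(x,-Ge_i)$. Then $m_i(v)=\langle a_i,v\rangle_G$ and $\|a_i\|_G^2=\|x\|^2+G_{ii}\le S$. The KKT conditions give
$$v'=v+\sum_i\lambda_ia_i,\qquad \lambda_i\ge0,\qquad \lambda_i>0\Rightarrow m_i(v')\le1. \tag{1}$$
For PA-I, $\lambda_i=C$ whenever $l_i(v')>0$. For PA-II, $\lambda_i=2Cl_i(v')$. Expanding squares shows that, for every $z$,
$$\|v-z\|_G^2-\|v'-z\|_G^2=\|v'-v\|_G^2+2\sum_i\lambda_i\big(m_i(z)-m_i(v')\big). \tag{2}$$

Call a trial *simple at $i$* if $\lambda=l_i(v)/\|a_i\|_G^2$ is positive and all other margins are at least $1+\lambda S$.

**Lemma 1.** The following hold for any mixture of the three updates.

(a) $\|v'\|_G^2-\|v\|_G^2\le2\sum_i\lambda_i$.

(b) If $z$ has zero loss on all trials, the distance to $z$ never increases. Moreover, for each $\eta>0$, only finitely many trials have some $l_i(v)\ge\eta$.

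(c) On a simple trial, PA moves to $v+\lambda a_i$. If that example is repeated, PA-I and PA-II converge to the same point.

*Proof.* Part (a) follows from (1) and (2) with $z=0$.

For (b), the right side of (2) is at least $\|v'-v\|_G^2+2\sum_i\lambda_il_i(v')$. If $l_i(v)\ge\eta$, then either $\|v'-v\|_G\ge\eta/(2\sqrt S)$, or $l_i(v')\ge\eta/2$ and $\lambda_i\ge C\min(1,\eta)$. In both cases the squared distance drops by a fixed positive amount.

For (c), we have $|\langle a_i,a_j\rangle_G|\le S$. Hence all other margins stay at least $1$ on the segment from $v$ to $v+\lambda a_i$. From a point of this segment with loss $l$, the three updates move along $a_i$ with multipliers
$$\frac{l}{\|a_i\|_G^2},\qquad \min\Big(C,\frac{l}{\|a_i\|_G^2}\Big),\qquad \frac{l}{\|a_i\|_G^2+1/(2C)}.$$
The claim follows. ∎

Each update is a proximal map and is therefore continuous in $v$. When constructing a finite run of PA-I or PA-II, we may thus **carry out selected simple trials by PA**. Repeating those examples sufficiently often gives a true run whose corresponding states are arbitrarily close. Strict inequalities at those states remain valid.

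### B. Probe examples

Fix a target $(Ue_1,b)$ with $U>0$ and $b$ ordered. Write the learner's weight vector as $w=(sU,q)$ with $q\in\mathbb R^{d-1}$. The *probe* $(j,\pm,\xi)$ is the instance
$$x=\big((b_j\pm1)/U,\ \xi\big)$$
with label $[j+1,K]$ for the sign $+$ and label $[1,j]$ for the sign $-$. We call its constraints *near*.

If all gaps $b_{j+1}-b_j$ are at least $2$, we may instead use the exact labels $j+1$ and $j$, respectively. We call the additional constraints *far*. In either version, the target has zero loss on every probe.

The learner's margin at index $j$ is $\mu_j^\pm\pm q\cdot\xi$, where $\mu_j^\pm=s\pm(sb_j-\theta_j)$. For $\eta>0$,
$$\text{all }\mu_j^\pm\ge\eta\quad\Longrightarrow\quad s\ge\eta\ \text{ and }\ |\theta_j-sb_j|\le s\ \text{ for all }j. \tag{3}$$

## IV. Order Preservation

Call an algorithm *order preserving* if its thresholds stay ordered on every exactly labeled sequence that has an ideal classifier. This requires less than the property proved in [1], which covers every ordered state and every example. Call $G$ *flat* if all its off-diagonal entries equal one number $\beta$.

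**Theorem 1 (Metrics That Preserve the Order).**

(a) If $G$ is not flat, none of PA, PA-I and PA-II is order preserving.

(b) Let $n\ge2$. PA maps every ordered state to an ordered state, for every example, if and only if $G$ is flat and $G_{ii}\ge\beta$ for all $i$.

*Proof.* (a) Suppose every column of $G$ is constant above the diagonal and constant below it. Then $G_{ji}=G_{1i}=G_{i1}=G_{n1}$ for all $j<i$, so $G$ is flat. A non-flat $G$ therefore has indices $i\notin\{j,j+1\}$ with
$$\Delta=G_{j+1,i}-G_{ji}\ne0.$$
Let $\tau$ be the sign of $\Delta$.

Take $b$ with $b_{j+1}-b_j=2$ and all other gaps equal to a large number $\Gamma$. Choose $U$ with $\|b\|_\infty+\Gamma\le RU/2$. While some $\mu_m^\pm<1/2$, present the corresponding exactly labeled probe with $\xi=0$. This process ends by Lemma 1(b). By (3), we then have
$$s\ge\tfrac12,\qquad \theta_{j+1}-\theta_j\le4s,$$
and every other threshold lies on its correct side of $\theta_i$, at distance at least $s(\Gamma-2)$.

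Now present $x=x_1e_1+(R/2)e_2$, with $x_1$ chosen so that $w\cdot x=\theta_i-\tau s\sqrt\Gamma$. Since $q=0$,
$$|x_1|\le(|b_i|+1+\sqrt\Gamma)/U\le R/2.$$
Use label $i+1$ if $\tau=1$ and label $i$ otherwise. The margin at $i$ is $-s\sqrt\Gamma$, and all other margins are at least $s(\Gamma-2-\sqrt\Gamma)$. Also,
$$\frac{s\sqrt\Gamma}{S}\le\lambda=\frac{1+s\sqrt\Gamma}{\|a_i\|_G^2}\le\frac{3s\sqrt\Gamma}{G_{ii}} .$$
If $\Gamma$ is large in terms of $G$ and $R$, the trial is simple, so we may carry it out by PA, and
$$\theta'_{j+1}-\theta'_j\le4s-\lambda|\Delta|<0.$$
Finally, add a multiple of $e_2$ to the target's weight vector so that it gives the last instance the score $b_i+\tau$. The resulting classifier is ideal for the whole sequence.

(b) Suppose $G$ is flat and $\kappa_i=G_{ii}-\beta\ge0$. Apart from a shift common to all thresholds, $\theta_i$ changes by $-\kappa_i\tau_i\lambda_i$, taken as zero for unconstrained indices.

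To reverse $\theta_i\le\theta_{i+1}$, the update needs either $\tau_{i+1}\lambda_{i+1}>0$ or $\tau_i\lambda_i<0$. In the first case, $\theta'_{i+1}=w'\cdot x-1\ge\theta'_i$. In the second, $\theta'_i=w'\cdot x+1\le\theta'_{i+1}$. So no reversal occurs.

Conversely, flatness is necessary by (a). Suppose $G_{ii}<\beta$, and take $x=0$.

- If $i<n$, use label $[i+1,K]$, with $\theta_i=\dots=\theta_n=0$ and the earlier thresholds very negative. Then $\theta'_{i+1}-\theta'_i=1-\beta/G_{ii}<0$.
- If $i=n$, use label $[1,n]$ and $\theta=0$. Then $\theta'_n-\theta'_{n-1}=1-\beta/G_{nn}<0$. ∎

## V. Mistake Bound Analysis

We begin with the original PA algorithm, so $G=I$. Let $c=\min_t(y_r^t-y_l^t)$ and $D=1+R^2(K-c-1)$. Write $l^t$ and $l^{t*}$ for the loss vectors of PA and of a fixed comparator $z$ at trial $t$. Theorem 4 of [1] states
$$\sum_t\|l^t\|^2\le D^2\Big(\|z\|+4(K-c-1)\sqrt{\textstyle\sum_t\|l^{t*}\|^2}\Big)^2 .$$

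**Theorem 2 (Sharp Bound for PA in the General Case).** For $G=I$, every sequence and every $z$,
$$\sum_t\|l^t\|^2\le(D+1)\|z\|^2+\frac{(D+1)^2}{D}\sum_t\|l^{t*}\|^2 .$$
For exact labels and any $K$ and $R$, the coefficient $(D+1)^2/D$ cannot be lowered, even if the first term is replaced by an arbitrary finite function of $z$.

*Proof.* Fix a trial. The Gram matrix of the $a_i$ is $M=I+\|x\|^2\tau\tau^\top$, whose eigenvalues lie in $[1,D]$. As in the usual proof of the Kantorovich inequality, $(M-I)(DI-M)\succeq0$ gives
$$M^2\preceq(D+1)M-DI.$$

The update changes the margins by $M\lambda$ and removes all loss, so $\|l^t\|\le\|M\lambda\|$. Let $\Delta_t$ be the left side of (2). Since $m_i(v')=1$ whenever $\lambda_i>0$, we have $\Delta_t\ge\lambda^\top M\lambda-2\lambda^\top l^{t*}$. Therefore
$$\|l^t\|^2\le(D+1)\Delta_t+2(D+1)\lambda^\top l^{t*}-D\|\lambda\|^2\le(D+1)\Delta_t+\frac{(D+1)^2}{D}\|l^{t*}\|^2 .$$
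Summing and using $\sum_t\Delta_t\le\|z\|^2$ proves the bound.

For sharpness, take $z=0$, so that $\|l^{t*}\|^2=n$. Use only the labels $K$ (sign $\tau=1$) and $1$ (sign $\tau=-1$). By symmetry, all thresholds share one value $\theta$ and one loss $\ell$. With $\nu=1+n\|x\|^2$, each multiplier equals $\lambda=\ell/\nu$, and
$$w'=w+\tau n\lambda x,\qquad\theta'=\theta-\tau\lambda,\qquad\|v'\|^2-\|v\|^2=n\lambda(2-\lambda\nu). \tag{4}$$

First present instances $x\perp w$ of norm $R$, choosing $\tau$ with $\tau\theta\ge0$. Then $\ell=1+|\theta|$, the inequality $|\theta|\le1$ persists, and $\|w\|^2$ grows by at least $(nR/D)^2$ per trial. Stop when $Z=\|v\|^2$ is sufficiently large.

Now fix $\lambda=(D+1)/D$ and $\varepsilon>0$ with $\lambda(1+\varepsilon)<2<\lambda D$. Alternate the labels. Choose $\|x\|$ so that $\nu=D$ when $\|v\|^2>Z$, and $\nu=1+\varepsilon$ otherwise. Choose the direction of $x$ so that $\ell=\lambda\nu$.

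These choices remain possible forever. Alternation keeps $|\theta|\le3$, so the required score $\theta+\tau(1-\lambda\nu)$ has absolute value at most $D+3$. By (4), $\|v\|^2$ stays within a constant of $Z$, and this constant does not depend on $Z$. Hence $\|w\|\|x\|\ge D+3$ for large $Z$.

Since $\|v\|^2$ is bounded, (4) shows that the average of $\nu$ tends to $2/\lambda$. Both values of $\nu$ satisfy $\nu^2=(D+1+\varepsilon)\nu-(1+\varepsilon)D$. The average of $\ell^2=\lambda^2\nu^2$ therefore tends to
$$\frac{(D+1)^2}{D}-\varepsilon\,\frac{D^2-1}{D}.$$
This is also the limiting ratio of the two cumulative losses. Let $\varepsilon\to0$. ∎

As $D\to1$, the coefficient tends to the value $4$ in the bound for normalized binary PA [4]. We now turn to the ideal case and to arbitrary $G$.

**Theorem 3 (Mistake Bounds for a Given Target in the Ideal Case).**

(a) If $v^*$ is ideal, PA makes at most $S\|v^*\|_G^2$ mistakes.

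(b) Let $0<\delta\le1/256$ and $\Gamma=\delta^{-3}$, and choose $k$ with $G_{kk}=g$. Let $v^*=(u,b)$ have ordered thresholds satisfying
$$|b_j|\le R\|u\|-\Gamma\ \text{ for all }j,\qquad |b_j-b_k|\ge\Gamma\ \text{ for }j\ne k.$$
Put
$$N=\min\{\|(u,\theta)\|_G:\|\theta-b\|_\infty\le1\}.$$
For each of PA, PA-I and PA-II, there is a sequence for which $v^*$ is ideal and on which the algorithm makes at least $(1-13\delta)SN^2$ mistakes. If all gaps of $b$ are at least $\Gamma$, the labels can be exact.

Part (a) is the standard argument of [4]. A mistake forces $\|v'-v\|_G^2\ge1/S$, and (2) telescopes. Part (b) is proved in the Appendix. For $G=I$, its lower bound reads
$$(1-13\delta)(1+R^2)\Big(\|u\|^2+\sum_j[\,|b_j|-1]_+^2\Big).$$
Thus the algorithms of [1] really incur the threshold norm that appears in their analysis.

To optimize over $G$, let $\sigma^m\in\mathbb R^n$ have entries $-1$ at positions $j<m$ and $+1$ at positions $j\ge m$. Define
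$$\gamma_n=\frac1n\sum_{t=1}^n\frac1{\sin\frac{(2t-1)\pi}{2n}}=\frac2\pi\ln n+O(1).$$

**Lemma 2** (see [10], [11])**.** There are a real positive definite matrix $H$ and a real orthogonal matrix $V$ such that, for $1\le m\le n$:

- $H_{mm}=(\sigma^m)^\top H^{-1}\sigma^m=\gamma_n$;
- column $m$ of $V$ has sign pattern $\sigma^m$ and $\ell_1$-norm $\gamma_n$.

*Proof.* Let $\Sigma$ have columns $\sigma^1,\dots,\sigma^n$. Put $\omega_t=(2t-1)\pi/n$ and $f_t(j)=e^{\mathrm i\omega_tj}/\sqrt n$. The $f_t$ are orthonormal and satisfy $f_t(j-n)=-f_t(j)$. Hence
$$(\Sigma f_t)(j)=\sum_{a=0}^{n-1}f_t(j-a)=\frac{-\mathrm ie^{\mathrm i\omega_t/2}}{\sin(\omega_t/2)}f_t(j).$$
In this basis, let $H$ have eigenvalues $1/\sin(\omega_t/2)$ and let $V$ have eigenvalues $-\mathrm ie^{\mathrm i\omega_t/2}$. Then $\Sigma=HV=VH$, and a geometric sum gives
$$V_{jm}=\frac1{n\sin\big(\pi(j-m+\frac12)/n\big)}.$$
This proves the claims about $V$ and shows that $H=\Sigma V^\top$ is real. Finally, $H_{mm}=\gamma_n$ and $\Sigma^\top H^{-1}\Sigma=V^\top HV=H$. ∎

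**Theorem 4 (Optimal Mistake Bounds With and Without Order Preservation).** Let $0<\delta\le1/256$ and $L\ge\delta^{-4}$. Consider the worst-case number of mistakes on $L$-separable sequences.

(a) For every order-preserving choice of variant, $G$ and $C$, this number is at least
$$(1-21\delta)(1+\sqrt n)^2L^2.$$
PA with $G=R^2\sqrt n\,I$ is order preserving and makes at most $(1+\sqrt n)^2(L+1)^2$ mistakes.

(b) For every choice of variant, $G$ and $C$, this number is at least
$$(1-21\delta)(1+\gamma_n)^2L^2.$$
PA with $G=R^2H$ makes at most $(1+\gamma_n)^2(L+1)^2$ mistakes.

If $L\ge K\delta^{-4}$, both lower bounds hold with exact labels.

*Proof.* Write $\gamma=\sqrt n$ in (a) and $\gamma=\gamma_n$ in (b).

*Upper bounds.* The target's scores lie in $[-L,L]$, so clipping $b$ to $[-L-1,L+1]$ keeps it ideal. Then $b/(L+1)$ is a convex combination of $\sigma^1,\dots,\sigma^n,-\sigma^1$. Both proposed matrices have $g=R^2\gamma$ and $(\sigma^m)^\top G^{-1}\sigma^m=\gamma/R^2$. By convexity,
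$$S\|v^*\|_G^2\le(1+\gamma)\big(L^2+\gamma(L+1)^2\big).$$
Apply Theorem 3(a). Order preservation in (a) follows from Theorem 1(b).

*Lower bounds.* We first find a vector $\psi$, whose sign pattern $\sigma$ is one of the $\sigma^m$, such that
$$\|\psi\|_1=\gamma,\qquad\psi^\top G\psi\le g.$$
In (b), some column of $V$ works, because $\operatorname{tr}(V^\top GV)=\operatorname{tr}G\le ng$. In (a), $G$ is flat by Theorem 1, so
$$\sigma^\top G\sigma=\operatorname{tr}G+\beta\Big(\big(\textstyle\sum_j\sigma_j\big)^2-n\Big).$$
Take $\sigma=\sigma^1$ if $\beta\le0$. Otherwise take $\sigma$ with $|\sum_j\sigma_j|\le1$. In both cases $\psi=\sigma/\sqrt n$ works.

Let $\Gamma$ and $k$ be as in Theorem 3. Take $\|u\|=L/R$ and
$$b_j=(L-2\Gamma)\sigma_j+\Gamma\operatorname{sign}(j-k).$$
For exact labels, take instead $b_j=(L-K\Gamma)\sigma_j+j\Gamma$. Each target satisfies the corresponding hypotheses of Theorem 3(b).

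Every $\theta$ with $\|\theta-b\|_\infty\le1$ has $\sigma_j\theta_j\ge(1-4\delta)L$ for all $j$. Consequently
$$\theta^\top G^{-1}\theta\ge\frac{(\psi^\top\theta)^2}{\psi^\top G\psi}\ge\frac{(1-4\delta)^2\gamma^2L^2}{g}.$$
By the Cauchy–Schwarz inequality,
$$SN^2\ge(1-4\delta)^2L^2(R^2+g)\Big(\frac1{R^2}+\frac{\gamma^2}{g}\Big)\ge(1-4\delta)^2(1+\gamma)^2L^2 .$$
Theorem 3(b) finishes the proof, since $(1-13\delta)(1-4\delta)^2\ge1-21\delta$. ∎

The metric $R^2H$ can also be combined with explicit ordering constraints. Let $\mathcal O$ be the set of parameters with $\theta_{i+1}-\theta_i\ge2$ for all $i$. *Explicit PA* starts at the projection of zero onto $\mathcal O$ and adds the constraint $v'\in\mathcal O$ to each update.

**Corollary 1 (Explicit Versus Implicit Ordering).** Consider exactly labeled sequences having an ideal classifier in $\mathcal O$ with $R\|u\|\le L$ and $\|b\|_\infty\le L$. Explicit PA with $G=R^2H$ has total error at most $(1+\gamma_n)^2(L+1)^2$ on each of them. If $0<\delta\le1/256$ and $L\ge K\delta^{-4}$, every order-preserving algorithm of Section III has total error at least $(1-21\delta)(1+\sqrt n)^2L^2$ on one of them.

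*Proof.* For a state in $\mathcal O$, an error of size $e\ge1$ gives some loss of at least $2e-1$. The squared step length is then at least $e/S$. Each update projects onto a convex set containing $v^*$, so the squared step lengths sum to at most $\|v^*\|_G^2$. The upper bound follows as in Theorem 4. The exact-label targets in that theorem lie in the stated class, which gives the lower bound. ∎

When $K$ is a sufficiently small constant multiple of $L$, the two total errors are $O(L^2\log^2L)$ and $\Omega(L^3)$.

## VI. Comparison of the Constants

The table evaluates the optimal coefficients of $L^2$ in Theorem 4. The entries come from the formulas and describe the limit $L\to\infty$.

| $K$ | Order-preserving metrics | All metrics |
|---|---|---|
| 2 | 4 | 4 |
| 3 | 5.83 | 5.83 |
| 4 | 7.46 | 7.11 |
| 10 | 16 | 11.3 |
| 101 | 121 | 24.0 |
| 1001 | 1064 | 40.5 |

Order preservation costs nothing asymptotically for two or three ranks. The first gap appears at four ranks.

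## VII. Conclusions

Among order-preserving quadratic metrics, rescaling the thresholds in the PA algorithm of [1] is already asymptotically optimal. Giving up implicit ordering reduces the dependence on $K$ from linear to squared logarithmic, and no metric of Section III does better. We also found the exact noise coefficient of the original PA algorithm on exact labels.

The lower bounds concern passive-aggressive updates with a fixed metric and zero initialization. They do not cover adaptive metrics or non-quadratic divergences. We have not optimized the numerical constants, and Theorem 4 requires $L\ge2^{32}$.

## Appendix A. Proof of Theorem 3(b)

Rotate the instances so that $u=Ue_1$, and use the probes of Section III-B. The target ignores the component $q$ of the learner's weight vector. When $q$ is large, we can therefore control the learner's score while keeping the target's score fixed. We first make $q$ large. We then use it to force mistakes, and show that it stays large.

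Write the learner's state as $v=p+q$, where $p=(su,\theta)$, and put $P=\|p\|_G^2$ and $Q=\|q\|^2$. Let $r=(\Gamma-1)/U$. We use three facts.

1. Every probe has $|x_1|\le R-r$. Thus any $\|\xi\|\le r$ is allowed, and a probe of norm $R$ has $\|\xi\|\ge r$. Also $RU\ge\Gamma$, and $N\ge U$ gives $rN\ge\Gamma-1$.
2. Let $\bar v$ attain the minimum defining $N$. On every probe, its near margins are at least $0$. Its far margins, which occur only with exact labels, are at least $\Gamma-2$.
3. If all $\mu_j^\pm$ are positive, then (3) makes $p/s$ admissible in the definition of $N$. Hence $s\le\sqrt P/N$.

### Step 1: Making $q$ large

Fix a unit vector $e$ in the space of $q$. Consider the $2n$ probes with $\xi=\pm e/(\delta N)$, where the sign is that of the probe. They are allowed by Fact 1. While one of them has margin below $1/2$ at its own index $j$, present it.

On these probes, $z=\delta\bar v+\delta Ne$ has near margins at least $1$ and far margins at least $\delta(\Gamma-2)-1\ge1$. By Lemma 1(b), the process ends, with $\|v\|_G\le2\|z\|_G=2\sqrt2\,\delta N$.

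If $\|q\|<\delta N/4$ at that point, all $\mu_j^\pm$ exceed $1/4$. Then (3) and Fact 3 give $\sqrt P\ge N/4$, a contradiction. The final values therefore satisfy
$$P_0\le8\delta^2N^2,\qquad Q_0\ge\delta^2N^2/16. \tag{5}$$

### Step 2: Corrections and pairs

We continue with two kinds of moves. We assume that
$$r\|q\|\ge2\sqrt P/N+5 \tag{6}$$
holds before each move, and verify this in Step 3.

**Correction.** If some $\mu_j^\pm<\delta^2/2$, present the corresponding probe with $\xi=\pm(1-\delta^2)q/Q$. It is allowed by (6), and its loss at $j$ exceeds $\delta^2/2$.

Let $\alpha$ and $\phi$ be the sums of its near and far multipliers. The vector $q$ changes by $\pm(\alpha-\phi)\xi$, so $\Delta Q\ge2(1-\delta^2)(\alpha-\phi)$. Lemma 1(a) gives $\Delta P+\Delta Q\le2(\alpha+\phi)$. Thus
$$\Delta Q\ge\alpha-2\phi,\qquad\Delta P\le2\delta^2\alpha+4\phi. \tag{7}$$

**Pair.** Otherwise, (3) gives $s\ge\delta^2/2$ and $0\le\mu_k^\pm\le2s$. Every other threshold lies on its correct side of $\theta_k$, at distance at least $s(\Gamma-2)>100$.

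Present a probe $(k,+,\xi)$ and then a probe $(k,-,\xi')$. Choose each to have norm exactly $R$ and margin exactly $-\delta$ at index $k$. We check that this is possible, with $s$ denoting its value before the pair.

Since $d-1\ge2$, rotating $\xi$ lets $q\cdot\xi$ take every value in $[-r\|q\|,r\|q\|]$. The first probe needs a value of absolute size at most $2s+1$. By (6) and Fact 3, $r\|q\|\ge2s+5$. This trial is simple, with multiplier
$$\lambda=(1+\delta)/S,$$
and we carry it out by PA. As $\lambda S\le2$, it changes each threshold, the number $\mu_k^-$ and the number $r\|q\|$ by at most $2$. The second probe needs a value of absolute size at most $2s+3$, which is still available. It is also simple, with the same multiplier, and we again use PA.

The two predictions are $k$ and $k+1$. Both are mistakes, and the inequalities determining them are strict.

Over the pair, $\theta$ returns to its previous value and $w_1$ increases by $2\lambda/U$. So $\Delta P=4\lambda(s+\lambda/U^2)$, where $\lambda/U^2\le2\delta^6\le\delta s$. Each of the two trials changes $P+Q$ by $-2\delta\lambda+\lambda^2S=(1-\delta)\lambda$. Put $h=2(1+\delta)\lambda$. Using Fact 3, we obtain
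$$0<\Delta P\le2h\sqrt P/N,\qquad\Delta P+\Delta Q\ge(1-2\delta)h. \tag{8}$$

We stop after $J=\lfloor(1-10\delta)N^2/h\rfloor$ pairs.

### Step 3: Verifying (6)

Fix a moment before a move, and suppose all earlier moves were possible. Define the following totals since Step 1:

- $A$ is $h$ times the number of pairs, so $A\le(1-10\delta)N^2$;
- $E$ is the increase of $P$ during pairs;
- $B$ and $F$ are the sums of the near and far multipliers in corrections.

Put $Y=P_0+2\delta^2B+4F$. By (7) and (8),
$$P\le E+Y,\qquad Q\ge Q_0+(1-2\delta)A-E+B-2F. \tag{9}$$

Hold $Y$ at its current value. Since $Y$ never decreases, at each earlier pair we had $P\le E'+Y$, where $E'$ was the value of $E$ then. By (8), that pair increased $\sqrt{E'+Y}$ by at most $h/N$. Hence
$$\sqrt P\le\sqrt{E+Y}\le\sqrt Y+A/N\le\sqrt Y+N. \tag{10}$$

The state $v$ is the sum of all updates (1). Fact 2 therefore gives
$$(\Gamma-2)F\le\langle v,\bar v\rangle_G=\langle p,\bar v\rangle_G\le N\sqrt P.$$
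Together with (10), this yields $F\le2\delta^3(N^2+N\sqrt Y)\le\delta^3(3N^2+Y)$. Substitute this and (5) into the definition of $Y$. Since $\delta\le1/256$,
$$Y\le9\delta^2N^2+4\delta^2B,\qquad F\le4\delta^3(N^2+B). \tag{11}$$
In particular, $\sqrt Y\le3\delta N+2\delta\sqrt B$. Squaring the middle inequality of (10) and using $A\le N^2$ gives
$$E\le\frac{A^2}{N^2}+6\delta A+4\delta\frac AN\sqrt B\le\frac{A^2}{N^2}+8\delta A+2\delta B .$$
Insert this, (5) and (11) into (9):
$$Q\ge\Big(\frac{\delta^2}{16}-8\delta^3\Big)N^2+A\Big(1-10\delta-\frac A{N^2}\Big)+(1-2\delta-8\delta^3)B\ge\frac{\delta^2N^2}{32}+\frac B2 .$$

Let $\rho=\|q\|/N$. Then $\rho\ge\delta/6$ and $\sqrt B/N\le\sqrt2\,\rho$. By (10) and (11), $\sqrt P/N\le2+\rho$. Since $(\Gamma-3)\delta/6\ge9$,
$$r\|q\|\ge(\Gamma-1)\rho\ge2\rho+9\ge2\sqrt P/N+5 .$$
This proves (6) by induction.

### Step 4: Counting mistakes

The target $v^*$ has zero loss on every probe. By Lemma 1(b), there are only finitely many corrections, so all $J$ pairs are completed. The number of mistakes is at least
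$$2J\ge\frac{1-10\delta}{(1+\delta)^2}SN^2-2\ge(1-13\delta)SN^2,$$
where the last step uses $SN^2\ge R^2U^2\ge\Gamma^2$. For PA-I and PA-II, repeat each example of each pair as described after Lemma 1. With sufficiently many repetitions, the first copy of each remains a mistake. ∎
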